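\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rank}{\operatorname{rank}}

\title{An Exponential Block-Size Hierarchy for\\
Exact Conic Formulations and Duals of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear, second-order cone, and semidefinite programs can all describe every
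polytope, so on polytopes these classes can differ only in size.  For every
\(k\geq1\), we construct polytopes \(P_n\), of dimension polynomial in \(n\),
that have exact formulations with polynomially many semidefinite blocks of
order at most \(2^k\).  Every exact formulation with blocks of order less than
\(2^k\) needs \(2^{\Omega(n)}\) blocks.  Thus, from any starting order,
doubling the permitted block order can save an exponential factor.  In
particular, \(4\times4\) blocks are exponentially more efficient than Lorentz
cones on some polytopes, and Lorentz cones are exponentially more efficient
than linear inequalities.  The same hierarchy holds for exact duals in which
the objective enters the right-hand side.  The lower bounds allow arbitrary
real coefficients.  The polytopes involve square roots of primes, and no
separation is claimed for rational polytopes.
\end{abstract}

\section{Introduction}

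A basic question in conic modeling is whether a construction can be carried
out within a given class of cones at polynomial cost.  Hu \cite{Hu2026}
recently answered it for exact duality in second-order cone programming
(SOCP).  Earlier exact duals passed to larger cones, and he showed that
Lorentz cones suffice.  This raises the question of when larger cones really
are needed.

For general convex sets, larger cones may be needed because a formulation over
smaller ones does not exist.  Fawzi \cite{Fawzi2019} proved that the
\(3\times3\) positive semidefinite cone has no SOCP formulation, and Averkov
\cite{Averkov2019} extended this to every block order.  Polytopes present no
such obstruction.  To separate two classes on polytopes, one needs a small
formulation whose curved constraints are indispensable although they leave no
curvature in the projection.  Even for linear versus unrestricted semidefinite
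formulations, finding a large gap was posed as an open problem in
\cite{GPT2013,FGPRT2015}.  We prove that there are infinitely many successive
exponential gaps, all among formulations with blocks of constant order.

\subsection{Problem setting}

Let \(\mathcal S^d_+\) denote the cone of real positive semidefinite matrices
of order \(d\).  A \emph{\(d\)-block formulation of size \(r\)} of a convex
set \(P\) is a representation
\begin{equation}
 P=\pi(K\cap L),\qquad
 K=\mathcal S^{d_1}_+\times\cdots\times\mathcal S^{d_r}_+,\qquad d_i\leq d,
 \label{eq:formulation}
\end{equation}
where \(L\) is an affine subspace and \(\pi\) is linear.  The coefficients of
\(L\) and \(\pi\) are arbitrary real numbers.  Write \(\xc_d(P)\) for the
least possible size.

The case \(d=1\) is linear programming.  The cone \(\mathcal S^2_+\) is
isomorphic to the three-dimensional Lorentz cone, and a Lorentz cone of
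dimension \(m\) has a \(2\)-block formulation of size \(O(m)\).  Hence
\(\xc_2(P)\) is, within a constant factor, the least total cone dimension of
an SOCP formulation of \(P\).

For a polytope \(P\), the valid lower bounds on linear objectives form the
cone
\[
 P^\vee=\{(c,\beta):\langle c,p\rangle\geq\beta\text{ for all }p\in P\}.
\]
We call a \(d\)-block formulation of \(P^\vee\) an \emph{exact \(d\)-block
dual} for \(P\).  The exact duals of Ramana \cite{Ramana1997} and Hu
\cite{Hu2026} give formulations of this kind, because the objective occurs
only in their right-hand sides.

\subsection{Main results and implications}

For each fixed \(k\geq1\), Theorem~\ref{thm:hierarchy} gives polytopes \(P_n\)
of dimension \(n^{O(1)}\) with
\[
 \xc_{2^k}(P_n)\leq n^{O(1)},\qquad
 \xc_{2^k-1}(P_n)\geq2^{\Omega(n)}.
\]
Here and below, implied constants depend only on \(k\).  Every interval
\((d,2d]\) contains a power of two, so \(\xc_{2d}\) can be exponentially
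smaller than \(\xc_d\) for every \(d\geq1\).  Corollary~\ref{cor:duals} gives
the same bounds for exact duals.  For \(k=2\), we obtain a polynomial-size
semidefinite program that merely optimizes over a polytope, while every exact
dual for that polytope over Lorentz cones has exponential size.

The proof proceeds in three steps.
\begin{enumerate}[leftmargin=2.2em]
\item Subsection~\ref{sec:inequalities} uses blocks of order \(2^k\) to bound
the product \(\prod_{j=1}^k(\sqrt{x_j}-\sqrt{a_j})\) by a product of Hamming
distances.
\item Subsections~\ref{sec:supports} and \ref{sec:polyhedral} enlarge the
resulting semidefinite relaxation until it becomes polyhedral.  The
enlargement has a small formulation and preserves bounds of the same form.
\item Subsection~\ref{sec:halving} shows that, in any small formulation, some
\(\sqrt{a_j}\) can be replaced by its algebraic conjugate.  This removes one
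factor from the product and halves the block order.  Blocks of order less than
\(2^k\) cannot survive \(k\) such steps.
\end{enumerate}

\subsection{Relation to prior work}

The largest previous gap between linear and semidefinite formulations of
polytopes that we know is due to Fawzi, Saunderson, and Parrilo
\cite{FSP2016}.  Their polytopes have linear extension complexity
\(\Omega(m^2)\) and semidefinite formulations of total order \(O(m\log m)\).
Fiorini, Massar, Pokutta, Tiwary, and de Wolf \cite{FMPTW2015} obtained an
exponential gap between the corresponding ranks of a nonnegative matrix, but
that matrix is not the full slack matrix of a polytope.

Several ingredients come from earlier work.  The factorization lemma is due to
Gouveia, Parrilo, and Thomas \cite{GPT2013}; see also \cite{FMPTW2015}.  The
locally consistent weights are those of Sherali and Adams \cite{SA1990}, and
our analysis of their supports adapts the sunflower argument of Erd\H os and
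Rado \cite{ER1960}.  The enlargement borrows a principle from Pataki
\cite{Pataki2013} and Hu \cite{Hu2026}: an auxiliary set need only recover the
required directions after positive rescaling.  Lower bounds from algebraic
coefficients of high degree are classical in algebraic complexity; see Shoup
and Smolensky \cite{SS1997}.  Fiorini, Rothvo\ss, and Tiwary \cite{FRT2012}
used transcendence degree for linear formulations of polygons.  We count rank
patterns by the method of R\'onyai, Babai, and Ganapathy \cite{RBG2001}.

\subsection{Organization}

Section~\ref{sec:preliminaries} contains two general lemmas.
Section~\ref{sec:main} builds the polytopes and proves both bounds.
Section~\ref{sec:related} compares the method with other lower-bound
techniques and records what remains open.

\section{Conic and algebraic preliminaries}
\label{sec:preliminaries}

\subsection{Slack factorizations}

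\begin{lemma}[Factorization into squares]
\label{lem:factorization}
Suppose that \(P\) has a \(d\)-block formulation of size \(r\).  Let \(p_x\)
be points of \(P\), and let \(f_a\) be affine functions that are nonnegative
on \(P\), each vanishing at some point of \(P\).  Then there are vectors
\(u_l(x),w_l(a)\in\R^d\) such that
\[
 f_a(p_x)=\sum_{l=1}^{rd^2}\bigl(u_l(x)^\top w_l(a)\bigr)^2
 \qquad\text{for all }x,a.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:formulation}, replace \(K\) by its smallest face containing
\(K\cap L\), and work in the span of this face.  The face is isomorphic to a
product of semidefinite cones of no larger orders, and Slater's condition now
holds.  The minimum of \(f_a\circ\pi\) on \(K\cap L\) is zero.  Dual
attainment therefore gives \(B(a)\in K\) with
\(f_a(\pi(A))=\langle A,B(a)\rangle\) for all \(A\in K\cap L\).  Choose
\(A(x)\in K\cap L\) with \(\pi(A(x))=p_x\).  Write every block of \(A(x)\) and
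of \(B(a)\) as a sum of \(d\) matrices \(uu^\top\), pad the vectors with
zeros, and expand \(\langle A(x),B(a)\rangle\).
\end{proof}

\subsection{Square roots of primes}

We use two standard facts.  First, square roots of distinct primes can be
conjugated independently \cite{Besicovitch1940}.  Thus, for a finite set \(Q\)
of primes and any \(\varepsilon\in\{\pm1\}^Q\), some field automorphism of
\(\C\) maps \(\sqrt t\) to \(\varepsilon_t\sqrt t\) for all \(t\in Q\).
Second, let \(f_i\) be complex polynomials in \(M\geq1\) variables, of degree
at most \(\Delta\), where \(\Delta\geq3\).  If they have no common zero, then
\(\sum_if_ig_i=1\) for some polynomials \(g_i\) of degree at most \(\Delta^M\)
\cite{Kollar1988}.

The next lemma says that rational systems sharing few parameters cannot
distinguish \(\sqrt t\) from \(-\sqrt t\) for many primes \(t\).

\begin{lemma}[Few square roots can be distinguished]
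\label{lem:conjugates}
Let \(Q\) be a set of \(N\geq1\) primes, and let \(\Delta\geq3\) and
\(M\geq1\).  For \(t\in Q\), let \(F_t(\theta,s,\eta)\) be a finite system of
polynomial equations with rational coefficients and degree at most \(\Delta\),
in variables \((\theta,s,\eta)\in\C^m\times\C\times\C^M\).  Suppose that, for
some \(\theta_0\) and every \(t\in Q\), the system
\(F_t(\theta_0,\sqrt t,\cdot)\) is solvable and
\(F_t(\theta_0,-\sqrt t,\cdot)\) is not.  Then
\[
 N\leq m\log_2\bigl(1+4N\Delta(3\Delta)^{M^2}\bigr).
\]
\end{lemma}

\begin{proof}
For each \(t\) and each sign, multiply the polynomials of
\(F_t(\theta,\pm\sqrt t,\cdot)\) by all monomials in \(\eta\) of degree at
most \(\Delta^M\).  Let the coefficient vectors of these products be the
columns of a matrix \(A_{t,\pm}(\theta)\).  This matrix has at most
\(H:=(3\Delta)^{M^2}\) rows, and its entries are polynomials of degree at most
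\(\Delta\) in \(\theta\).  The system is unsolvable exactly when appending the
coefficient vector of the constant \(1\) leaves the rank unchanged.  Hence a
list of \(4N\) ranks determines which of the \(2N\) systems are solvable.

Apply to \(\theta_0\) an automorphism belonging to
\(\varepsilon\in\{\pm1\}^Q\).  At the resulting parameter, the system for
\(t\) is solvable with \(s=\varepsilon_t\sqrt t\) and unsolvable with
\(s=-\varepsilon_t\sqrt t\).  At least \(2^N\) different rank lists therefore
occur.

For each list that occurs, choose a parameter \(\theta_i\) attaining it.  In
each of the \(4N\) matrices choose a largest minor that is nonzero at
\(\theta_i\), and let \(g_i\) be the product of these minors.  Then
\(\deg g_i\leq4N\Delta H\) and \(g_i(\theta_i)\neq0\).  If
\(g_i(\theta_{i'})\neq0\), the list at \(\theta_{i'}\) dominates the list at
\(\theta_i\) entrywise.  When the lists are ordered by their sums, the matrix
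\((g_i(\theta_{i'}))\) is therefore triangular with nonzero diagonal.  Thus
the \(g_i\) are linearly independent, and \(2^N\leq(1+4N\Delta H)^m\).
\end{proof}

\section{The polytopes and the hierarchy}
\label{sec:main}

Fix \(k\geq1\), let \(n\geq2\), and put \(X=\{1,\ldots,2^n\}\).  The bits of
\(t\in X\) are defined by \(t=1+\sum_{i=0}^{n-1}2^it[i]\).  Let \(h(t,a)\) be
the number of bits in which \(t\) and \(a\) differ.  A \emph{literal} is one
of the functions \(t[i]\) and \(1-t[i]\), and a \emph{subcube} is a subset of
\(X\) obtained by prescribing some bits.

Let \(T\subseteq[k]=\{1,\ldots,k\}\).  A \emph{box} in \(X^T\) is a product
\(c=\prod_{j\in T}c_j\) of subcubes.  Its \emph{width} is the total number of
prescribed bits, and \(\one_c\) is its indicator function.  Set
\[
 g=k^2(k+1),\qquad W=(2^k+3)g.
\]
There are \(n^{O(1)}\) boxes of width at most \(W\).  For \(t\in X\), let
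\(v_t=(1,\sqrt t)^\top\).  For \(x,a\in X^T\) and \(J\subseteq T\), let
\[
 v_x=\bigotimes_{j\in T}v_{x_j},\qquad
 \xi_{a,J}(x)=\prod_{j\in J}(\sqrt{x_j}-\sqrt{a_j}),\qquad
 h_{a,J}(x)=\prod_{j\in J}h(x_j,a_j).
\]
Tensor factors are always arranged in the order of their indices, and empty
products equal one.

\subsection{Product inequalities from blocks of order \texorpdfstring{\(2^k\)}{2\^{}k}}
\label{sec:inequalities}

Let \(\mathcal M\) consist of the following functions of \(t\in X\), where
\(b\) ranges over the literals:
\[
 v_tv_t^\top,\qquad \sqrt t\,v_tv_t^\top,\qquad 1,\qquad
 b(t),\qquad b(t)\sqrt t,\qquad b(t)(2^n-\sqrt t).
\]
Their values are positive semidefinite matrices of order one or two.  Call a
function on \(X\) \emph{certified} if it equals
\(\sum_{M\in\mathcal M}\langle B_M,M(t)\rangle\) for some constant matrices
\(B_M\succeq0\).

\begin{lemma}[One coordinate]
\label{lem:one-coordinate}
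There is \(\Lambda\geq1\) such that both functions
\(t\mapsto\Lambda h(t,a)\pm(\sqrt t-\sqrt a)\) are certified for every
\(a\in X\).
\end{lemma}

\begin{proof}
Expansion verifies the identities
\[
 \sqrt a-\sqrt t=\frac{(\sqrt t-\sqrt a)^2}{2\sqrt a}-\frac{t-a}{2\sqrt a},
 \qquad
 \sqrt t-\sqrt a=\frac{\sqrt t\,(\sqrt t-\sqrt a)^2}{2a}
   +\frac{(t-a)(2\sqrt a-\sqrt t)}{2a}.
\]
In each, the first term on the right is certified.  Let \(b_i\) be the literal
of bit \(i\) that vanishes at \(a\).  Then \(h(t,a)=\sum_ib_i(t)\) and
\(t-a=\sum_i\pm2^ib_i(t)\), with signs depending only on \(a\).  Each second
term therefore has the form \(\sum_ib_i(t)(\alpha_i+\beta_i\sqrt t)\).  If
\(\Lambda\geq|\alpha_i|+2^n|\beta_i|\), then
\(b_i(t)(\Lambda+\alpha_i+\beta_i\sqrt t)\) is a nonnegative combination of
the three members of \(\mathcal M\) containing \(b_i\).
\end{proof}

Let \(\mathcal F_T\) be the real space of functions on \(X^T\) spanned by the
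entries of the matrices
\begin{equation}
 \one_c(x)\bigotimes_{j\in T}M_j(x_j),\qquad
 c\text{ a box of width at most }W,\quad M_j\in\mathcal M.
 \label{eq:blocks}
\end{equation}
Let \(K_T\) be the cone of linear functionals \(\lambda\) on \(\mathcal F_T\)
that, applied entrywise, map each matrix \eqref{eq:blocks} to a positive
semidefinite matrix.  These images determine \(\lambda\).  Hence \(K_T\) has a
\(2^k\)-block formulation of size \(n^{O(1)}\).  It contains evaluation at
every point of \(X^T\).

\begin{proposition}[Product inequalities]
\label{prop:products}
Every \(\lambda\in K_T\) satisfies
\begin{equation}
 \lambda(\one_c)\geq0,\qquad
 |\lambda(\one_c\,\xi_{a,J})|\leq\Lambda^{|J|}\lambda(\one_c\,h_{a,J})
 \label{eq:product-inequalities}
\end{equation}
for all boxes \(c\) of width at most \(W\), all \(a\in X^T\), and all nonempty
\(J\subseteq T\).
\end{proposition}

\begin{proof}
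Tensor products of positive semidefinite matrices are positive semidefinite.
Thus \(\lambda(\one_c\prod_{j\in T}f_j(x_j))\geq0\) whenever all \(f_j\) are
certified.  Taking every \(f_j=1\) gives the first inequality.  For the
second, take \(f_j=1\) outside \(J\) and
\(f_j(t)=\Lambda h(t,a_j)+\varepsilon_j(\sqrt t-\sqrt{a_j})\) for \(j\in J\).
For \(\sigma=\pm1\), the average of \(\prod_jf_j(x_j)\) over the sign vectors
\(\varepsilon\) with \(\prod_{j\in J}\varepsilon_j=\sigma\) is
\(\Lambda^{|J|}h_{a,J}+\sigma\xi_{a,J}\).
\end{proof}

Let \(D_T\supseteq K_T\) be the cone of all linear functionals on
\(\mathcal F_T\) satisfying \eqref{eq:product-inequalities}.  It is
polyhedral, since the number of these inequalities is finite.  It is used only
in the analysis.

\subsection{Supports of locally consistent weights}
\label{sec:supports}

Fix \(\lambda\in D_T\).  Call a box \emph{live} if its width is at most \(W\)
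and \(\lambda(\one_c)>0\).  Linearity and nonnegativity give two rules.
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=3em]
\item A box that contains a live box is live.
\item If a live box has width less than \(W\), then any chosen bit can be
prescribed, with at least one of its two values, so that the box stays live.
\end{enumerate}

Let \(J\subseteq T\).  A box \(c\) \emph{avoids} \(a\in X^T\) \emph{on} \(J\)
if \(a_j\notin c_j\) for all \(j\in J\).  It avoids a set \(U\subseteq X\) on
\(J\) if \(c_j\cap U=\varnothing\) for all \(j\in J\).  A
\emph{\(J\)-sunflower} is a list of \(k+1\) boxes whose \(j\)th factors are
pairwise disjoint for each \(j\in J\).

\begin{lemma}[Sunflower or small cover]
\label{lem:sunflower}
Let \(c\) be a box of width at most \(2^kg\), let \(a\in X^T\), and let
\(\varnothing\neq J\subseteq T\).  At least one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
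\item The box \(c\) contains a \(J\)-sunflower of live boxes, each of width at
most \(W-g\) and each avoiding \(a\) on \(J\).
\item There is a set \(U\subseteq X\) with \(|U|\leq k(k+1)\), containing
every \(a_j\), such that no live box in \(c\) avoids \(U\) on \(J\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(q\) be a live box of width less than \(W\).  Call coordinate \(j\)
\emph{frozen} on \(q\) if no bit of that coordinate splits \(q\) into two live
boxes.  In that case the live values of the bits define an element of \(X\),
the \emph{frozen value}.  By (L1), it belongs to the \(j\)th factor of every
live box in \(q\).  In particular, a frozen coordinate stays frozen, with the
same value, under further restriction.

Suppose that (b) fails.  Starting from \(U_0=\{a_j:j\in T\}\), we construct
boxes \(q^0,\ldots,q^k\) and sets \(U_s\) with \(|U_s|\leq k(s+1)\).  Given
\(U_s\) with \(s\leq k\), choose a live box in \(c\) that avoids \(U_s\) on
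\(J\).  By (L1), we may retain only the bits of \(c\) and one bit for each
pair in \(J\times U_s\).  The width is then at most \((2^k+1)g\).  As long as
some live sub-box with at most \(k^2\) additional bits has more frozen
coordinates, pass to that sub-box.  This happens at most \(k\) times.  Call
the final box \(q^s\), and add its frozen values to \(U_s\) to obtain
\(U_{s+1}\).

Now process every pair \(s<s'\) and every \(j\in J\), adding at most one bit
to each of the two current boxes.  Each box receives at most \(k^2\) bits in
all, so its set of frozen coordinates does not change during this process.

If \(j\) is frozen on both boxes, the two frozen values differ, because
\(q^{s'}\) avoids \(U_{s'}\) on \(J\).  Choose a bit where they differ, and
prescribe its live value in each box.  Otherwise, some bit of coordinate \(j\)
splits one of the boxes into two live boxes.  Prescribe a live value of this
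bit in the other box, using (L2), and the opposite value in the first.  In
either case, both boxes stay live and their \(j\)th factors become disjoint.

The resulting boxes avoid \(a\) on \(J\) and have width at most
\((2^k+1)g+k^3+k^2=W-g\).  Thus (a) holds.
\end{proof}

For a box \(c\) and a point \(a\in X^T\), not necessarily in \(c\), define
\[
 \mathcal J(c,a)=\{J\subseteq T:\text{some live box in }c
 \text{ avoids }a\text{ on }J\}.
\]
This family is closed under taking subsets.

\begin{lemma}[Partition]
\label{lem:partition}
There is a partition of \(X^T\) into boxes \(c\) of width at most \(2^kg\),
each equipped with a point \(a\in X^T\), such that
Lemma~\ref{lem:sunflower}\textup{(a)} holds for every nonempty
inclusion-maximal member \(J\) of \(\mathcal J(c,a)\).
\end{lemma}

\begin{proof}
Start with \(c=X^T\) and any \(a\).  If (a) fails for a part \((c,a)\) and a
nonempty maximal \(J\), take the set \(U\) from (b).  At most \(|U|-1\) bits
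suffice to distinguish the elements of \(U\).  Split \(c\) according to these
bits in every coordinate.  This adds at most \(g\) to the width, and each new
part \(c'\) satisfies \(|c'_j\cap U|\leq1\) for all \(j\).

Let \(a'_j\) be the element of \(c'_j\cap U\) if there is one, and let
\(a'_j=a_j\) otherwise.  A box in \(c'\) that avoids \(a'\) on a set \(J'\)
avoids \(U\), and hence \(a\), on \(J'\).  Together with (b), this gives
\[
 \mathcal J(c',a')\subseteq\mathcal J(c,a)\setminus\{J\}.
\]
Since \(|\mathcal J(c,a)|\leq2^k\), the splitting ends at depth at most
\(2^k\).
\end{proof}

\subsection{A polyhedral enlargement}
\label{sec:polyhedral}

Let \(\mathcal C\) be the set of subcubes with at most \(k\) prescribed bits.
We identify \(\mathcal C^T\) with a set of boxes, each of width at most
\(k^2\).  Put
\[
 V_T=\R^{\mathcal C^T}\times(\R^2)^{\otimes T},\qquad
 \delta_x=(\one_q(x))_{q\in\mathcal C^T},\qquad
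 p_x=(\delta_x,v_x)\in V_T .
\]
Each coordinate of \(x\mapsto p_x\) belongs to \(\mathcal F_T\).  Applying
\(\lambda\) to these coordinates defines a point \(\pi_T(\lambda)\in V_T\).
For \(a\in X^T\) and \((y,z)\in V_T\), define the linear forms
\[
 \omega_a(y)=\sum_{q\text{ avoids }a\text{ on }T}y_q,\qquad
 \Xi_a(z)=\Bigl\langle\bigotimes_{j\in T}(-\sqrt{a_j},1)^\top,z\Bigr\rangle .
\]
Thus \(\Xi_a(v_x)=\xi_{a,T}(x)\).

We define cones \(C_T\subseteq V_T\) by induction on \(|T|\), starting with
\(C_\varnothing=\R_+(1,1)\).  Let \(\varnothing\neq J\subseteq T\).  Let
\(\gamma\) be a \(J\)-sunflower consisting of boxes in \(\mathcal C^J\), with
indicator vector \(\one_\gamma\in\R^{\mathcal C^J}\).  Let \(e\) be a standard
basis vector of \((\R^2)^{\otimes J}\) or its negative.  For \(R>0\), set
\begin{equation}
 E_T(R)=\bigl(\R_+^{\mathcal C^T}\times\{0\}\bigr)
 +\sum_{J,\gamma,e}
 \bigl\{(y\otimes\one_\gamma,\ R\,z\otimes e):(y,z)\in C_{T\setminus J}\bigr\},
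 \label{eq:enlargement}
\end{equation}
where the Minkowski sum runs over all such triples.  Both signs of \(e\)
occur, so \(E_T(R)\) increases with \(R\).  For a constant \(R_T\) chosen
below, let
\begin{equation}
 C_T=\pi_T(K_T)+E_T(R_T).
 \label{eq:cone}
\end{equation}

\begin{proposition}[Polyhedrality and containment]
\label{prop:polyhedral}
The constants \(R_T\) can be chosen so that, for every \(T\subseteq[k]\),
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item \(C_T\) is polyhedral and contains \(p_x\) for all \(x\in X^T\);
\item there is a positive integer \(\rho\) such that \(y\geq0\) and
\(|\Xi_a(z)|\leq\rho\,\omega_a(y)\) for all \((y,z)\in C_T\) and
\(a\in X^T\);
\item \(\xc_{2^k}(C_T)\leq n^{O(1)}\).
\end{enumerate}
\end{proposition}

\begin{proof}
The statements are immediate for \(T=\varnothing\).  Assume them for all
proper subsets of \(T\neq\varnothing\).

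For part (a), consider the polyhedral cone
\(C'(R)=\cone\{p_x:x\in X^T\}+E_T(R)\).  We claim that
\begin{equation}
 \text{for each }\lambda\in D_T,\qquad
 \pi_T(\lambda)\in C'(R)\text{ for some }R>0.
 \label{eq:rescaling}
\end{equation}
The cone \(D_T\) has finitely many generators.  The claim therefore gives a
single \(R_T\) with \(\pi_T(D_T)\subseteq C'(R_T)\).  Since
\[
 \cone\{p_x:x\in X^T\}\subseteq\pi_T(K_T)\subseteq\pi_T(D_T),
\]
we then have \(C_T=C'(R_T)\), which proves (a).

To prove \eqref{eq:rescaling}, take the partition of
Lemma~\ref{lem:partition}.  The point \(\pi_T(\lambda)\) is the sum, over its
parts \(c\), of the points \((y^c,z^c)\) given by
\[
 y^c_q=\lambda(\one_{c\cap q})\geq0,\qquad z^c=\lambda(\one_c(x)v_x).
\]
It suffices to treat one part \(c\), with its point \(a\).  Write
\(\mathcal J=\mathcal J(c,a)\) and \(e_2=(0,1)^\top\).  Substituting
\(v_{x_j}=v_{a_j}+(\sqrt{x_j}-\sqrt{a_j})e_2\) gives
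\begin{equation}
 z^c=\sum_{J\subseteq T}\lambda(\one_c\,\xi_{a,J})\,
      v_{a_{T\setminus J}}\otimes e_2^{\otimes J}.
 \label{eq:expansion}
\end{equation}
The function \(\one_ch_{a,J}\) is a sum of indicators of boxes in \(c\) that
avoid \(a\) on \(J\) and have width at most \(W\).  If \(J\notin\mathcal J\),
none of them is live.  By \eqref{eq:product-inequalities}, only the terms with
\(J\in\mathcal J\) then remain in \eqref{eq:expansion}.  There are three
cases.

\emph{Case 1: \(\mathcal J\) is empty.}  Then \(c\) is not live, and
\((y^c,z^c)=0\).

\emph{Case 2: \(\mathcal J=\{\varnothing\}\).}  Then every live box in \(c\)
contains \(a\).  For \(q\in\mathcal C^T\), split \(c\) according to the bits
prescribed in \(q\).  The piece containing \(a\) carries all the weight.
Hence \(y^c=\lambda(\one_c)\delta_a\), and \eqref{eq:expansion} gives
\((y^c,z^c)=\lambda(\one_c)p_a\).

\emph{Case 3: every maximal member of the nonempty family \(\mathcal J\) is
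nonempty.}  Assign each term of \eqref{eq:expansion} to a maximal member
containing its index.  This gives
\[
 z^c=\sum_{J\text{ maximal}}v_{a_{T\setminus J}}\otimes u_J,
 \qquad u_J\in(\R^2)^{\otimes J}.
\]
Fix a maximal \(J\), and let \(q^0,\ldots,q^k\) be its sunflower from
Lemma~\ref{lem:sunflower}(a).  Two disjoint subcubes prescribe some bit
oppositely.  For \(j\in J\), retain in \(q^s_j\) one such bit for each other
index \(s'\), using the same bit for both members of a pair.  This gives
pairwise disjoint subcubes \(\bar q^s_j\supseteq q^s_j\) in \(\mathcal C\).
The boxes \(\bar q^s=\prod_{j\in J}\bar q^s_j\) form a \(J\)-sunflower
\(\gamma_J\) in \(\mathcal C^J\).

Let \(q'\in\mathcal C^{T\setminus J}\) contain \(a_{T\setminus J}\).  By (L2),
the at most \(k^2<g\) bits prescribed in \(q'\) can be given values in \(q^s\)
so that the box stays live.  These values agree with \(a\).  Otherwise the box
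would avoid \(a\) on \(J\cup\{j\}\) for some \(j\notin J\), contrary to the
maximality of \(J\).  By (L1), the box \(c\cap(q'\times\bar q^s)\) is live.
Thus \(y^c\) is positive on the support of
\(\delta_{a_{T\setminus J}}\otimes\one_{\gamma_J}\).

Consequently, for some \(\tau>0\),
\[
 y^c\geq\tau\sum_{J\text{ maximal}}
 \delta_{a_{T\setminus J}}\otimes\one_{\gamma_J}.
\]
We have \(p_{a_{T\setminus J}}\in C_{T\setminus J}\).  Taking convex
combinations over \(e\) in \eqref{eq:enlargement} shows that
\[
 \bigl(\tau\,\delta_{a_{T\setminus J}}\otimes\one_{\gamma_J},\
 v_{a_{T\setminus J}}\otimes u_J\bigr)\in E_T(R)
 \qquad\text{whenever }\tau R\geq\|u_J\|_1.
\]
The difference between \((y^c,z^c)\) and the sum of these points lies in the
orthant in \eqref{eq:enlargement}.  Hence \((y^c,z^c)\in E_T(R)\) for large
\(R\).  This proves \eqref{eq:rescaling}.

For part (b), it suffices to check each summand in \eqref{eq:enlargement} and
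\eqref{eq:cone}.  Nonnegativity of \(y\) is clear, as is the inequality on the
orthant.  Let \((y,z)=\pi_T(\lambda)\) with \(\lambda\in K_T\).  The function
\(h_{a,T}\) is a sum of indicators of distinct boxes in \(\mathcal C^T\) that
avoid \(a\) on \(T\).  Thus \eqref{eq:product-inequalities} gives
\[
 |\Xi_a(z)|\leq\Lambda^{|T|}\lambda(h_{a,T})\leq\Lambda^{|T|}\omega_a(y).
\]
For a summand indexed by \((J,\gamma,e)\), each \(a_j\) with \(j\in J\) lies
in the \(j\)th factor of at most one member of \(\gamma\).  There are
\(k+1>|J|\) members, so one of them avoids \(a\) on \(J\).  Therefore
\[
 \omega_a(y\otimes\one_\gamma)\geq\omega_{a_{T\setminus J}}(y),\qquad
 \Xi_a(R_T\,z\otimes e)=R_T\,\Xi_{a_J}(e)\,\Xi_{a_{T\setminus J}}(z).
\]
The induction hypothesis gives (b) with a larger integer \(\rho\).

For part (c), there are \(n^{O(1)}\) triples \((J,\gamma,e)\).  Linear images
do not increase formulation size, and sizes add under Minkowski sums.  The
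cone \(K_T\) has a \(2^k\)-block formulation of size \(n^{O(1)}\), and the
recursion has depth at most \(k\).
\end{proof}

\subsection{Halving the block order}
\label{sec:halving}

Let \(0\leq j\leq k\), and let \(Q_1,\ldots,Q_j\) be nonempty finite sets of
primes.  A \emph{decomposition of length \(r\)} on
\(Q_1\times\cdots\times Q_j\) consists of vectors
\(u_l(x),w_l(a)\in\C^{2^j-1}\) for \(1\leq l\leq r\), a rational matrix \(G\),
and a complex number \(\kappa\neq0\), such that for all \(x,a\) in this grid,
\begin{align}
 \sum_{l=1}^r\bigl(u_l(x)^\top w_l(a)\bigr)^2
 &=G(x,a)+\kappa\prod_{i=1}^j(\sqrt{x_i}-\sqrt{a_i}),
 \label{eq:decomposition}\\
 u_l(x)^\top w_l(a)&=0\quad\text{for all }l,
 \text{ if }x_i=a_i\text{ for some }i.
 \label{eq:orthogonality}
\end{align}
The products are bilinear, without complex conjugation.  These equations imply
that \(G(x,a)=0\) whenever \(x\) and \(a\) agree in some coordinate.

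\begin{lemma}[Halving]
\label{lem:halving}
There is a positive integer \(\Gamma\), depending only on \(k\), with the
following property.  Let \(1\leq j\leq k\) and
\(Y=Q_1\times\cdots\times Q_{j-1}\).  If \(Y\times Q_j\) has a decomposition
of length \(r\geq1\) and \(|Q_j|\geq\Gamma(r|Y|)^4\), then \(Y\) has a
decomposition of length \(r\) with \(G=0\).
\end{lemma}

\begin{proof}
Put \(d=2^j-1\).  For \(t\in Q_j\), let \(d_l(t)\) be the dimension of the
span of \(\{w_l(a,t):a\in Y\}\).  For \(s\in\C\), consider the following
system in unknown vectors \(\eta_l(a)\in\C^d\), where \(a\in Y\) and
\(x\in Y\times Q_j\):
\begin{align}
 \sum_{l=1}^r\bigl(u_l(x)^\top\eta_l(a)\bigr)^2
 &=G(x,(a,t))+\kappa(\sqrt{x_j}-s)\prod_{i<j}(\sqrt{x_i}-\sqrt{a_i}),
 \label{eq:system-value}\\
 u_l(x)^\top\eta_l(a)&=0\quad\text{for all }l,
 \text{ if }x_i=a_i\text{ for some }i<j,
 \label{eq:system-zero}\\
 \rank\,(\eta_l(a))_{a\in Y}&\leq d_l(t)\quad\text{for all }l.
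 \label{eq:system-rank}
\end{align}
For \(s=\sqrt t\), it has the solution \(\eta_l(a)=w_l(a,t)\).

We first reduce the number of parameters in these systems.  By
\eqref{eq:decomposition}, each column of \(G\) is a linear function of
\[
 \phi(x)=\bigl((u_l(x)u_l(x)^\top)_{l\leq r},\ v_x\bigr).
\]
Hence both sides of \eqref{eq:system-value} are linear functions of
\(\phi(x)\).  It suffices to impose that equation for at most \(rd^2+2^j\)
points \(x\) whose images span all the \(\phi(x)\).  Similarly, for each pair
\((l,a)\), at most \(d\) points \(x\) suffice in \eqref{eq:system-zero}.  Thus
there is a set \(B\) of \(O(r|Y|)\) points, independent of \(t\) and \(s\),
such that restricting \(x\) to \(B\) gives an equivalent system.

Let \(\theta_0\) list \(\kappa\), the entries of \(u_l(x)\) and the numbers
\(\sqrt{x_i}\) for \(x\in B\), and the numbers \(\sqrt{a_i}\) for \(a\in Y\).
It has \(m=O(r^2|Y|)\) entries.  Express \eqref{eq:system-rank} by the
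vanishing of minors.  Since \(G\) is rational, the restricted system has the
form \(F_t(\theta_0,s,\eta)\) of Lemma~\ref{lem:conjugates}, with
\(\Delta=2^k+3\) and \(M=rd|Y|\).

Suppose that the system is unsolvable at \(s=-\sqrt t\) for every
\(t\in Q_j\).  With \(N=|Q_j|\) and \(Z=r|Y|\), Lemma~\ref{lem:conjugates}
gives \(N=O(Z^2\log N+Z^4)\).  As \(\log N=O(\sqrt N)\), it follows that
\(N=O(Z^4)\).  This contradicts the hypothesis if \(\Gamma\) is large enough.
We may therefore fix \(t\) and a solution \(\eta\) with \(s=-\sqrt t\).

For \(x,a\in Y\), define \(H_l(x,a)=u_l(x,t)^\top\eta_l(a)\).  We have
\(G((x,t),(a,t))=0\), so \eqref{eq:system-value} becomes
\[
 \sum_{l=1}^rH_l(x,a)^2=2\kappa\sqrt t\,\prod_{i<j}(\sqrt{x_i}-\sqrt{a_i}).
\]
By \eqref{eq:system-zero}, \(H_l(x,a)=0\) whenever \(x\) and \(a\) agree in
some coordinate.

It remains to bound the rank of \(H_l\).  By \eqref{eq:orthogonality}, the
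vectors \(u_l(x,t)\) annihilate all the vectors \(w_l(a,t)\).  They therefore
span a space of dimension at most \(d-d_l(t)\).  By \eqref{eq:system-rank}, the
vectors \(\eta_l(a)\) span a space of dimension at most \(d_l(t)\).  Since
\(d\) is odd,
\[
 \rank H_l\leq\min\{d_l(t),\,d-d_l(t)\}\leq2^{j-1}-1.
\]
Factoring each \(H_l\) through \(\C^{2^{j-1}-1}\) gives the required
decomposition, with constant \(2\kappa\sqrt t\neq0\).
\end{proof}

\begin{proposition}[Length of decompositions]
\label{prop:length}
Let \(Q\) be the set of primes in \(X\).  Every decomposition on \(Q^k\) of
length \(r\geq1\) satisfies \(r\geq|Q|^{1/5^k}/\Gamma\).
\end{proposition}

\begin{proof}
Set \(Z_0=r\), and define \(N_j=\Gamma Z_{j-1}^4\) and \(Z_j=Z_{j-1}N_j\) for
\(1\leq j\leq k\).  Then \(\Gamma Z_j\leq(\Gamma Z_{j-1})^5\), so
\(N_j\leq(\Gamma r)^{5^k}\) for all \(j\).  If the assertion fails, we can
choose \(Q_j\subseteq Q\) with \(|Q_j|=N_j\).  Restrict the decomposition to
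\(Q_1\times\cdots\times Q_k\), and apply Lemma~\ref{lem:halving} for
\(j=k,k-1,\ldots,1\).  The result is a decomposition with \(j=0\) and \(G=0\).
Its vectors lie in \(\C^0\), so \eqref{eq:decomposition} reads \(0=\kappa\), a
contradiction.
\end{proof}

\subsection{The hierarchy for form\-u\-lations and exact duals}
\label{sec:hierarchy}

Take \(T=[k]\).  The sum \(\nu\) of the coordinates of \(\delta_x\) is the
same for all \(x\in X^k\).  Define
\begin{equation}
 P_n=\Bigl\{(y,z)\in C_{[k]}:\sum_qy_q=\nu\Bigr\}.
 \label{eq:polytope}
\end{equation}

\begin{theorem}[Exponential block-size hierarchy]
\label{thm:hierarchy}
For every \(k\geq1\) there are constants \(\alpha_k,\beta_k>0\) such that, for
all \(n\geq2\), the set \(P_n\) is a polytope of dimension \(O(n^{k^2})\) and
\[
 \xc_{2^k}(P_n)\leq n^{\alpha_k},\qquad
 \xc_{2^k-1}(P_n)\geq\beta_k\,(2^n/n)^{1/5^k}.
\]
\end{theorem}

\begin{proof}
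By Proposition~\ref{prop:polyhedral}(a), \(P_n\) is a polyhedron containing
every \(p_x\).  Its ambient dimension is \(|\mathcal C|^k+2^k=O(n^{k^2})\).
On \(P_n\), the vector \(y\) lies in a simplex, and part (b) of the
proposition bounds every \(\Xi_a(z)\).  These forms span the dual of
\((\R^2)^{\otimes k}\), so \(P_n\) is bounded.  Part (c) gives the upper
bound.

Let \(\rho\) be the integer in part (b).  The linear functions
\(f_a(y,z)=\rho\,\omega_a(y)+\Xi_a(z)\) are nonnegative on \(P_n\), and
\begin{equation}
 f_a(p_x)=\rho\,G_0(x,a)+\prod_{j=1}^k(\sqrt{x_j}-\sqrt{a_j}),
 \label{eq:slack}
\end{equation}
where
\[
 G_0(x,a)=\prod_{j=1}^k
 \bigl|\{q\in\mathcal C:x_j\in q,\ a_j\notin q\}\bigr|.
\]
The matrix \(\rho G_0\) is integral, and \eqref{eq:slack} vanishes whenever
\(x_j=a_j\) for some \(j\).

Put \(d=2^k-1\), and suppose that \(P_n\) has a \(d\)-block formulation of
size \(r\).  Lemma~\ref{lem:factorization} writes \eqref{eq:slack} as a sum of
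\(rd^2\) real squares, each of which vanishes wherever the sum does.
Restricting \(x\) and \(a\) to \(Q^k\) gives a decomposition of length
\(rd^2\).  Proposition~\ref{prop:length} and Chebyshev's bound
\(|Q|=\Omega(2^n/n)\) complete the proof.
\end{proof}

\begin{corollary}[Hierarchy of exact duals]
\label{cor:duals}
The polytope \(P_n\) has an exact \(2^k\)-block dual of size \(n^{O(1)}\).
Every exact \((2^k-1)\)-block dual for \(P_n\) has size \(2^{\Omega(n)}\).
\end{corollary}

\begin{proof}
Restrict the small formulation of \(P_n\) to its minimal face, as in
Lemma~\ref{lem:factorization}.  Write its affine constraints as independent
equations \(\mathcal A(\cdot)=b\).  By Slater's condition,
\((c,\beta)\in P_n^\vee\) exactly when some \(\mu\) satisfies
\(\pi^*c-\mathcal A^*\mu\in K\) and \(\langle b,\mu\rangle\geq\beta\).
Splitting the polynomially many free variables gives the upper bound.

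For the lower bound, apply Lemma~\ref{lem:factorization} to \(P_n^\vee\), with
the points \((f_a,0)\) and the functions
\((c,\beta)\mapsto\langle c,p_x\rangle-\beta\).  The resulting matrix is the
transpose of \eqref{eq:slack}, so the proof of Theorem~\ref{thm:hierarchy}
applies.
\end{proof}

\begin{example}[Beyond Lorentz cones]
For \(k=2\), the basic block in \eqref{eq:blocks} is
\[
 \begin{pmatrix}1&\sqrt{x_1}\\ \sqrt{x_1}&x_1\end{pmatrix}
 \otimes
 \begin{pmatrix}1&\sqrt{x_2}\\ \sqrt{x_2}&x_2\end{pmatrix}.
\]
The inequality \(f_a\geq0\) is tight on the row and the column of the grid
\(X^2\) that pass through \(a\).  In a small formulation with blocks of order
at most three, conjugating \(\sqrt{a_2}\) would reduce the order to one, and
conjugating \(\sqrt{a_1}\) would reduce it to zero.  A zero matrix would then
have the entry \(4\sqrt{a_1a_2}\).  Thus polynomially many \(4\times4\) blocks
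describe \(P_n\), while every SOCP formulation of \(P_n\) or of \(P_n^\vee\)
has size \(\Omega((2^n/n)^{1/25})\).
\end{example}

\section{Relation to existing lower-bound frameworks}
\label{sec:related}

The result differs from three established kinds of lower bounds.
\begin{enumerate}[leftmargin=2.2em]
\item Fawzi \cite{Fawzi2019}, Averkov \cite{Averkov2019}, and Saunderson
\cite{Saunderson2020} use zero patterns of slack matrices to exclude
formulations of nonpolyhedral sets.  For large \(\rho\), the matrix
\eqref{eq:slack} has the same zero pattern as \(G_0\), which is a sum of
\(|\mathcal C|^k=n^{O(1)}\) nonnegative matrices of rank at most one.  Its
zero pattern therefore gives no superpolynomial bound.

\item Fawzi and Parrilo \cite{FawziParrilo2013} proved exponential lower
bounds for formulations of the cut polytope with blocks of fixed order.  That
polytope has no polynomial-size semidefinite formulation with any block order
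\cite{LRS2015}.  The same is true of the perfect matching polytope, by the
recent preprint \cite{OpenAI2026}.  The polytopes here pass from exponential
to polynomial size when the block order increases from \(2^k-1\) to \(2^k\).

\item Some lower-bound methods apply also to approximate formulations.  By the
polyhedral approximation theorem of Ben-Tal and Nemirovski \cite{BTN2001},
Lorentz cones have small linear approximations of very high accuracy.  Our
argument uses exactness.  It applies to \eqref{eq:slack} for every large
integer \(\rho\), although this matrix, divided by \(\rho\), tends to \(G_0\).
\end{enumerate}

Two questions are left open.  The proof depends on conjugating irrational
coordinates, so it does not decide whether the hierarchy holds for rational or
\(0/1\) polytopes.  It also does not separate two orders within the same range
\(2^k,\ldots,2^{k+1}-1\); the first such pair is two and three.  The
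statements concern formulations of the form \eqref{eq:formulation}, and they
place no restriction on reductions that process the objective nonlinearly.

\section{Conclusion}

Exact duality does not force a second-order cone program out of its class, but
compact modeling can require a larger class even when the set being modeled is
a polytope.  No fixed block order is sufficient.  At every power of two, there
are polytopes whose formulations and exact duals drop from exponential to
polynomial size.  The upper bounds come from enlarging a semidefinite
relaxation until it is polyhedral, and the lower bounds come from halving the
block order by algebraic conjugation.

\begin{thebibliography}{99}
\small

\bibitem{Averkov2019}
G.~Averkov,
\emph{Optimal size of linear matrix inequalities in semidefinite approaches to
polynomial optimization},
SIAM Journal on Applied Algebra and Geometry 3 (2019), 128--151.

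\bibitem{BTN2001}
A.~Ben-Tal and A.~Nemirovski,
\emph{On polyhedral approximations of the second-order cone},
Mathematics of Operations Research 26 (2001), 193--205.

\bibitem{Besicovitch1940}
A.~S.~Besicovitch,
\emph{On the linear independence of fractional powers of integers},
Journal of the London Mathematical Society 15 (1940), 3--6.

\bibitem{ER1960}
P.~Erd\H os and R.~Rado,
\emph{Intersection theorems for systems of sets},
Journal of the London Mathematical Society 35 (1960), 85--90.

\bibitem{Fawzi2019}
H.~Fawzi,
\emph{On representing the positive semidefinite cone using the second-order
cone},
Mathematical Programming 175 (2019), 109--118.

\bibitem{FGPRT2015}
H.~Fawzi, J.~Gouveia, P.~A.~Parrilo, R.~Z.~Robinson, and R.~R.~Thomas,
\emph{Positive semidefinite rank},
Mathematical Programming 153 (2015), 133--177.

\bibitem{FawziParrilo2013}
H.~Fawzi and P.~A.~Parrilo,
\emph{Exponential lower bounds on fixed-size psd rank and semidefinite
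extension complexity},
arXiv:1311.2571 (2013).

\bibitem{FSP2016}
H.~Fawzi, J.~Saunderson, and P.~A.~Parrilo,
\emph{Sparse sums of squares on finite abelian groups and improved
semidefinite lifts},
Mathematical Programming 160 (2016), 149--191.

\bibitem{FMPTW2015}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, and R.~de~Wolf,
\emph{Exponential lower bounds for polytopes in combinatorial optimization},
Journal of the ACM 62(2) (2015), Article 17.

\bibitem{FRT2012}
S.~Fiorini, T.~Rothvo\ss, and H.~R.~Tiwary,
\emph{Extended formulations for polygons},
Discrete \& Computational Geometry 48 (2012), 658--668.

\bibitem{GPT2013}
J.~Gouveia, P.~A.~Parrilo, and R.~R.~Thomas,
\emph{Lifts of convex sets and cone factorizations},
Mathematics of Operations Research 38 (2013), 248--264.

\bibitem{Hu2026}
H.~Hu,
\emph{An exact dual for second-order cone programming using only Lorentz-cone
constraints},
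arXiv:2609.06757 (2026).

\bibitem{Kollar1988}
J.~Koll\'ar,
\emph{Sharp effective Nullstellensatz},
Journal of the American Mathematical Society 1 (1988), 963--975.

\bibitem{LRS2015}
J.~R.~Lee, P.~Raghavendra, and D.~Steurer,
\emph{Lower bounds on the size of semidefinite programming relaxations},
Proceedings of the 47th ACM Symposium on Theory of Computing (2015), 567--576.

\bibitem{OpenAI2026}
OpenAI,
\emph{Exponential PSD rank of positively shifted matching matrices},
preprint (2026).  \url{https://github.com/openai/math}.

\bibitem{Pataki2013}
G.~Pataki,
\emph{Strong duality in conic linear programming: facial reduction and
extended duals},
in Computational and Analytical Mathematics, Springer (2013), 613--634.

\bibitem{Ramana1997}
M.~V.~Ramana,
\emph{An exact duality theory for semidefinite programming and its complexity
implications},
Mathematical Programming 77 (1997), 129--162.

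\bibitem{RBG2001}
L.~R\'onyai, L.~Babai, and M.~K.~Ganapathy,
\emph{On the number of zero-patterns of a sequence of polynomials},
Journal of the American Mathematical Society 14 (2001), 717--735.

\bibitem{Saunderson2020}
J.~Saunderson,
\emph{Limitations on the expressive power of convex cones without long chains
of faces},
SIAM Journal on Optimization 30 (2020), 1033--1047.

\bibitem{SA1990}
H.~D.~Sherali and W.~P.~Adams,
\emph{A hierarchy of relaxations between the continuous and convex hull
representations for zero-one programming problems},
SIAM Journal on Discrete Mathematics 3 (1990), 411--430.

\bibitem{SS1997}
V.~Shoup and R.~Smolensky,
\emph{Lower bounds for polynomial evaluation and interpolation problems},
Computational Complexity 6 (1997), 301--311.

\end{thebibliography}
\end{document}
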